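# Oracle Inequality and Minimax Rates for Instrumental Variable Regression with a Mismeasured Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental regression when the regressor is endogenous, is observed only through a noisy measurement, and differs from the instrument by an independent error of unknown law. The operator has known eigenfunctions, but its eigenvalues cannot be measured directly. We construct a data-driven spectral cut-off estimator, prove an oracle inequality, and determine what the unknown eigenvalues cost. Over a Sobolev ball the minimax rate is $(\log n)^{-2s}$, even for mildly ill-posed operators. Polynomial rates return when the spectrum of the regression function has no wide gaps. In the basic case the cost is then exactly half a degree of ill-posedness in dimension one, exactly a factor $\log n$ in the sample size in dimension two, and at most that factor in higher dimension.

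**Subject Class. MSC:** 62G05, 62G08, 62G20.

## Introduction

Regressors in economic data are often both endogenous and badly measured. A response $Y$ depends on a vector $X^*\in\mathbb R^d$ that is correlated with the error term, and the data contain only a noisy version $X$ of $X^*$. In a linear model one instrument $W$ cures both problems. In a nonlinear model more structure is needed, and the standard choice is

$$Y=\varphi(X^*)+U,\qquad X^*=W+V,\qquad X=X^*+\varepsilon, \tag{1}$$

where $V$ is independent of $W$ and has an unknown law. We want to estimate $\varphi$ from observations of $(Y,X,W)$. Conditioning on $W$ gives $\mathbf E(Y|W)=T\varphi(W)$, where $T$ is a convolution. The eigenfunctions of $T$ are the exponentials. Its eigenvalues $\lambda(\xi)=\mathbf Ee^{i\xi\cdot V}$ are unknown.

Loubes and Marteau [14] study operators that are partially known in this sense, with an observed regressor. They estimate each eigenvalue by an empirical mean, prove an oracle inequality for the spectral cut-off, and conclude that unknown eigenvalues cost only a power of $\log n$. Related results are in [6, 12], and the benchmark rates are in [7, 10]. Errors in variables are among the motivations of [14], and convolution is its example of known eigenfunctions. But its eigenvalue estimator needs $X^*$: applied to $X$, it estimates the characteristic function of $V+\varepsilon$. We ask what the eigenvalues cost when they must be recovered together with $\varphi$.

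Model (1) was treated for polynomial $\varphi$ by Hausman, Newey, Ichimura and Powell [11], and for parametric $\varphi$ by Newey [15]. Schennach [16] proved nonparametric identification by an explicit Fourier formula, and obtained root-$n$ estimation in the parametric case. De Nadai and Lewbel [9] allowed correlated errors. Zinde-Walsh [20] proved nonparametric consistency in the topology of generalized functions. To our knowledge, no minimax rate is known for (1).

Rates do exist in neighbouring models. Wilhelm [19] gives upper bounds for panel data, and Adusumilli and Otsu [2] for an error density that is known or estimated separately. Deconvolution from repeated measurements also rests on integrating a logarithmic derivative. There, [8, 13] give upper bounds when the Fourier transforms have no zeros, and [5] gives a logarithmic minimax rate over essentially arbitrary noise laws.

We prove three results. The first is an oracle inequality for an estimator that tolerates zeros of the Fourier transform of $\varphi$. The second shows that smoothness and polynomial eigenvalue decay, the hypotheses of [14], allow only a logarithmic rate in (1). The third gives the polynomial minimax rates under a lower bound on the spectrum of $\varphi$. These rates are exact in dimensions one and two, and exact up to logarithms in higher dimension.

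Several ideas are borrowed. The basic formula is Schennach's. Averaging noisy increments over many paths, with an error governed by effective resistance, comes from estimation on graphs [1, 3]. Complex frequencies are used to avoid zeros in [4]. Moving a factor from the signal to the error law is a known device for lower bounds; see [21].

Section 1 presents the model and the estimator, and Section 2 states the results. Section 3 contains the technical lemmas and Section 4 the proofs.

## 1 Inverse problem for IV regression with errors in variables

Write $B_r$ for the closed ball of radius $r$ in $\mathbb R^d$, $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $z\in\mathbb C^d$ let $\mathcal Fh(z)=\int h(x)e^{-iz\cdot x}dx$, where the dot product is bilinear. Put $\Phi=\mathcal F\varphi$.

We observe $2n$ independent copies of $(Y,X,W)$ from (1), with $V$ independent of $W$ and

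$$\mathbf E(U|W)=0,\qquad \mathbf E(\varepsilon|W,V)=0,\qquad \mathbf E\big((X-W)U\,|\,W\big)=c_U \tag{2}$$

for an unknown constant vector $c_U$. These conditions hold if $(U,V,\varepsilon)$ is independent of $W$, $\mathbf EU=0$ and $\mathbf E(\varepsilon|V)=0$, however $U$ depends on $(V,\varepsilon)$. They also hold, with $c_U=0$, under the conditions of [16], namely $\mathbf E(U|W,V)=0$ and $\mathbf E(\varepsilon|W,V,U)=0$.

Throughout we assume, for a known $M\ge 2d$,

$$\operatorname{supp}\varphi\subset B_1,\quad |\varphi|\le1,\quad |V|\le1,\quad |Y|\le M,\quad |X-W|\le M. \tag{3}$$

The density $p$ of $W$ is known. It is bounded above and away from zero on $B_2$, and $\pi_0=P(|W|>2)>0$.

The functions $r_0(w)=\mathbf E\varphi(w+V)$ and $r_1(w)=\mathbf E[V\varphi(w+V)]$ vanish outside $B_2$. By (2),
$$\mathbf E(Y|W)=r_0(W),\qquad \mathbf E((X-W)Y|W)=r_1(W)+c_U .$$
With $F=\mathcal Fr_0$ and $G=i\mathcal Fr_1$ we get, on $\mathbb C^d$,

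$$F=\Phi\lambda,\qquad G=\Phi\nabla\lambda. \tag{4}$$

So $\nabla\log\lambda=G/F$, and $\lambda(0)=1$. The data give only the increments of $\log\lambda$, and only where $\Phi$ is not too small.

Let $S_k=i(X_k-W_k)$ and $\Psi=\mathcal F\mathbf 1_{B_2}$. Unbiased estimators of $F(z)$ and $G(z)$ are

$$A_k(z)=\frac{Y_k\mathbf 1_{\{|W_k|\le2\}}}{p(W_k)}e^{-iz\cdot W_k},\qquad 
\Gamma_k(z)=S_kA_k(z)-\frac{S_kY_k\mathbf 1_{\{|W_k|>2\}}}{\pi_0}\Psi(z).$$

The last term removes $c_U$. Let $\hat F,\hat G$ be the averages of $A_k,\Gamma_k$ over $k\le n$. Let $\tilde F$ be the average of $A_k$ over the other $n$ observations, which we call the pilot sample. The estimator has three ingredients.

**Circles.** Fix $a\in[0,1]$. For an entire function $H$ and $u\in\mathbb R^d$ set
$$H^\sharp(u)=\max_{v\in\mathbb C^d,\ |v|\le a}\ \min_{\alpha\in\mathbb R}|H(u+e^{i\alpha}v)| .$$
Thus $H^\sharp\ge|H|$, with equality if $a=0$. Put
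$$D(J)=\min_{|u|\le J}F^\sharp(u),\qquad \tilde D(J)=\min_{|u|\le J}\tilde F^\sharp(u).$$
Let $v(u)$ be a measurable choice of maximizer for $\tilde F^\sharp(u)$. We will evaluate $G/F$ at $u$ through its mean on the corresponding circle, which avoids the zeros of $F$.

**Paths.** We integrate along $[0,y]\cup[y,\xi]$ and average over $y$ uniform in $B=B_{|\xi|}$. Explicitly, let
$$K(x,u)=\frac{x-u}{|B|}\int_0^1\mathbf 1_B\Big(x+\frac{u-x}{r}\Big)\frac{dr}{r^{d+1}},\qquad \theta_\xi(u)=K(\xi,u)-K(0,u).$$
For a $\mathbb C^d$-valued function $H$ define
$$I_\xi(H)=\int_B\theta_\xi(u)\cdot\Big(\frac1{2\pi}\int_0^{2\pi}H(u+e^{i\alpha}v(u))\,d\alpha\Big)du .$$

**Cut-off.** Set
$$\rho(J)=\begin{cases}1+J,&d=1,\\ \log(e+J),&d=2,\\ 1,&d\ge3,\end{cases}\qquad L(J)=\max\{\rho(J),\log n\}.$$
Up to constants, $\rho(J)$ is the effective resistance of $\mathbb Z^d$ between two points at distance $J$. Let $\tau=\kappa\sqrt{\log n/n}$, where $\kappa$ is the known constant of Lemma 3.3. We keep the frequencies in
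$$\mathcal M=\Big\{\xi:\ |\xi|\le\sqrt n,\quad |\tilde F(\xi)|\ge4\tau,\quad \tilde D(|\xi|)\ge4\kappa\sqrt{L(|\xi|)/n}\Big\}.$$

Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $|B_1|$, which contains all values of $\Phi$ on $\mathbb R^d$. The estimator is

$$\Phi^\star(\xi)=\Pi\Big(\hat F(\xi)\,e^{-I_\xi(\hat G/\hat F)}\Big)\mathbf 1_{\mathcal M}(\xi),\qquad \varphi^\star=\operatorname{Re}\mathcal F^{-1}\Phi^\star. \tag{5}$$

We set $\Phi^\star(\xi)=0$ if the integral is undefined.

## 2 Main results

We use two conditions on the operator.

**Z: Zero-free tube.** For $|\operatorname{Im}z|\le a$, we have $\lambda(z)\ne0$ and $|\nabla\lambda(z)|\le\Lambda|\lambda(z)|$.

**IP: Degree of ill-posedness.** For some $t>0$ and all $\xi\in\mathbb R^d$, we have $\lambda_L\langle\xi\rangle^{-t}\le|\lambda(\xi)|\le\lambda_U\langle\xi\rangle^{-t}$.

Condition IP is the hypothesis of [14]. By Lemma 3.1 it implies Z for all $a\le a_0$, where $a_0>0$ depends only on $d$, $t$ and $\lambda_U/\lambda_L$.

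### 2.1 Oracle inequality

Define
$$R(J)=\int_{|\xi|>J}|\Phi|^2+\frac{\log n}{n}\int_{|\xi|\le J}|\lambda|^{-2}+\frac1n\int_{|\xi|\le J}|\Phi(\xi)|^2\frac{L(|\xi|)}{D(|\xi|)^2}\,d\xi .$$

**Theorem 2.1.** *Under Z, for all $n\ge3$,*
$$\mathbf E\|\varphi^\star-\varphi\|^2\le C\inf_{0\le J\le\sqrt n}R(J)+\frac Cn ,$$
*where $C$ depends only on $d$, $M$, $p$ and $\Lambda$.*

The first two terms of $R$ form the penalized risk of a spectral cut-off with known eigenvalues. The third is the cost of reaching the frequency $\xi$ from the origin. No empirical risk has to be minimized. A frequency is worth keeping when its relative error is below a constant, and this can be read from $\tilde F$.

### 2.2 Rate of convergence

We consider two conditions on $\varphi$.

**Regularity.** For some $s>0$ and all $J\ge1$, we have $\int_{|\xi|>J}|\Phi|^2\le C_1J^{-2s}$.

**No spectral gap.** For some $q\ge s+d/2$ and all $\xi\in\mathbb R^d$, we have $\Phi^\sharp(\xi)\ge c_1\langle\xi\rangle^{-q}$.

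Let $\mathcal P(s,t)$ be the set of models satisfying IP and the regularity condition. Let $\mathcal P(s,t,q)$ be the subset with no spectral gap, for a fixed $a\in[0,a_0]$. Write
$$\mathcal R_n(\mathcal P)=\inf_{\hat\varphi}\sup_{\mathcal P}\mathbf E\|\hat\varphi-\varphi\|^2 .$$
All lower bounds assume that $\lambda_L$ and $c_1$ are small enough and $\lambda_U$ is large enough, in terms of $d,s,t,q,C_1$. They already hold under the stronger moment conditions of [16].

**Theorem 2.2.** *For all $d\ge1$ and $s,t>0$,*
$$\mathcal R_n(\mathcal P(s,t))\asymp(\log n)^{-2s}.$$
*The same holds if the regularity condition is replaced by the Sobolev condition $\int\langle\xi\rangle^{2s}|\Phi|^2\le C_1$.*

So a mildly ill-posed operator produces the rate of a severely ill-posed one. The eigenvalues cannot be tracked across a band of frequencies on which $\Phi$ is very small. Excluding such bands restores polynomial rates.

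**Theorem 2.3.** *Let*
$$\psi_n=n^{-\frac{2s}{2q+2t+1}}\quad(d=1),\qquad \psi_n=\Big(\frac n{\log n}\Big)^{-\frac{2s}{2q+2t}}\quad(d\ge2).$$

*(i) The estimator (5) satisfies $\sup_{\mathcal P(s,t,q)}\mathbf E\|\varphi^\star-\varphi\|^2\le C\psi_n$.*

*(ii) Let $q>d$. If $d\in\{1,2\}$, then $\mathcal R_n(\mathcal P(s,t,q))\ge c\psi_n$. If $d\ge3$, then*
$$\mathcal R_n(\mathcal P(s,t,q))\ge c\,\big(n(\log n)^{3(d-2)}\big)^{-\frac{2s}{2q+2t}}.$$

The estimator uses neither $s$ nor $q$. It depends on the operator class only through the requirement $a\le a_0$, which is void for $a=0$. The benchmark is the classical deconvolution rate, and the next statement checks that the gap condition does not change it.

**Proposition 2.4.** *Let $s>d/2$. If the law of $V$ is known, the minimax rate over $\mathcal P(s,t,q)$ is $n^{-2s/(2s+2t+d)}$.*

In the basic case $q=s+d/2$, with $s>d/2$, we obtain the following minimax rates.

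| Dimension | Known eigenvalues | Unknown eigenvalues |
|---|---|---|
| $d=1$ | $n^{-2s/(2s+2t+1)}$ | $n^{-2s/(2s+2t+2)}$ |
| $d=2$ | $n^{-2s/(2s+2t+2)}$ | $(n/\log n)^{-2s/(2s+2t+2)}$ |
| $d\ge3$ | $n^{-2s/(2s+2t+d)}$ | at most $(n/\log n)^{-2s/(2s+2t+d)}$ |

**Remark 2.5.** For $a>0$, the gap condition allows many zeros. Take $\varphi(x)=(1-|x|^2)_+^b$ with $b>0$, whose transform vanishes on infinitely many spheres. On each complex line through the origin in a real direction, the Bessel asymptotics give
$$\Phi=c\,\zeta^{-b-(d+1)/2}\big(\cos(\zeta-c')+O(|\zeta|^{-1})\big)$$
as $\operatorname{Re}\zeta\to+\infty$ in a horizontal strip. Around any real point, one of the circles of radius $a/3$ or $a$ stays away from the zeros of the cosine. Also $\Phi^\sharp$ is continuous and positive. Hence both conditions hold, with $s=b+1/2$ and $q=s+d/2$.

To summarize, the logarithmic price found in [14] survives measurement error when $d\ge2$ and $q=s+d/2$, and it is unavoidable when $d=2$. In dimension one the price is a power of $n$, and without a gap condition all polynomial rates are lost. We have not determined the logarithmic factor for $d\ge3$. Unbounded supports, an unknown design density and an estimated first stage are not covered.

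## 3 Technical lemmas

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Lemma 3.1.** *Under IP, for $|y|\le1$ we have $|\nabla\lambda(\xi+iy)|\le C_0\lambda_U\langle\xi\rangle^{-t}$, with $C_0=C_0(d,t)$. For $|y|\le a_0:=\min\{1,\lambda_L/(2C_0\lambda_U)\}$ we have $|\lambda(\xi+iy)|\ge\frac12\lambda_L\langle\xi\rangle^{-t}$.*

PROOF. Let $\chi_1$ be smooth, compactly supported and equal to one on $B_1$. The functions $x\mapsto ixe^{-y\cdot x}\chi_1(x)$, $|y|\le1$, form a bounded set in the Schwartz space. Fourier inversion gives
$$\nabla\lambda(\xi+iy)=\int\lambda(\xi+u)h_y(u)\,du,$$
with $h_y$ in a bounded set of that space. The first claim follows from $\langle\xi+u\rangle^{-t}\le C\langle\xi\rangle^{-t}\langle u\rangle^t$. Integrating it from $\xi$ to $\xi+iy$ gives the second. ∎

**Lemma 3.2.**

*(i) We have $\int|\theta_\xi|\le C|\xi|$. Under Z, $I_\xi(\nabla\lambda/\lambda)=\log\lambda(\xi)$, for the continuous branch vanishing at $0$.*

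*(ii) If $H$ is measurable with $|H|\le1$ on the circles used by $I_\xi$, and $j\in\{1,2\}$, then*
$$\int_{B_2}\big|I_\xi\big(z\mapsto H(z)e^{-ijz\cdot w}\big)\big|^2dw\le C\rho(|\xi|).$$

PROOF. For smooth $h$ and $x,y\in B$,
$$h(x)-h(y)=\int_0^1\nabla h(x+r(y-x))\cdot(x-y)\,dr .$$
Average over $y$ and substitute $u=x+r(y-x)$. This shows that $\int_BK(x,u)\cdot\nabla h(u)\,du$ is $h(x)$ minus the mean of $h$ on $B$. Hence $\int_B\theta_\xi\cdot\nabla h=h(\xi)-h(0)$. Under Z, the mean of $\nabla\lambda/\lambda$ on each circle equals its value at the centre. This proves the identity in (i).

The indicator in $K$ forces $r\ge|u-x|/(2|\xi|)$, so
$$|\theta_\xi(u)|\le C\big(|u|^{1-d}+|u-\xi|^{1-d}\big).$$
This gives the bound in (i). It also shows that the masses $t_k=\int_{B\cap(k+[0,1)^d)}|\theta_\xi|$, $k\in\mathbb Z^d$, satisfy $\sum_kt_k^2\le C\rho(|\xi|)$.

For (ii), integrate against $h\in L^2(B_2)$. The result is at most $\sum_kt_km_k$ in modulus, where
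$$m_k=\sup_{|z-k|\le\sqrt d+1}|\mathcal Fh(jz)| .$$
By the submean inequality, and then Plancherel's theorem on each horizontal plane,
$$\sum_km_k^2\le C\int_{|y|\le\sqrt d+2}\int_{\mathbb R^d}|\mathcal Fh(j(x+iy))|^2dx\,dy\le C\|h\|^2 .$$
The Cauchy–Schwarz inequality and duality conclude the proof. ∎

For $0\le k\le n$ let
$$F_k=F+\frac1n\sum_{j\le k}(A_j-F),\qquad G_k=G+\frac1n\sum_{j\le k}(\Gamma_j-G).$$
Thus $(F_0,G_0)=(F,G)$ and $(F_n,G_n)=(\hat F,\hat G)$. Put $\mathcal K=\{z:|\operatorname{Re}z|\le\sqrt n+1,\ |\operatorname{Im}z|\le1\}$, and
$$\Omega_k=\Big\{\max_{j\le k}\sup_{\mathcal K}\big(|F_j-F|+|G_j-G|\big)\le\tau\Big\},\qquad \tilde\Omega=\Big\{\sup_{\mathcal K}|\tilde F-F|\le\tau\Big\}.$$

**Lemma 3.3.** *There is $\kappa$, depending only on $d,M,p$, such that $P(\Omega_n^c)+P(\tilde\Omega^c)\le Cn^{-d-1}$.*

PROOF. On $\mathcal K$, the functions $A_j,\Gamma_j$ and their first derivatives are bounded by a known constant. Take a grid of mesh $1/n$ in $\mathcal K$, with $O(n^{3d})$ points. At each grid point and for each $k$, Hoeffding's inequality bounds the probability of a deviation larger than $\tau/2$ by $Cn^{-c\kappa^2}$. Use a union bound and take $\kappa$ large. ∎

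The next lemma is the main step. The integral $I_\xi$ runs over a length of order $|\xi|$, while the squared relative noise of $\hat F$ may be as large as $1/\log n$. A pointwise bound on the quadratic remainder of $\hat G/\hat F$ would therefore be useless. The remainder is small because the ratio is holomorphic: it contains $A_k^2$, which oscillates, and not $|A_k|^2$.

**Lemma 3.4.** *Assume Z and let $n$ be large. Fix a pilot sample in $\tilde\Omega$ and a frequency $\xi\in\mathcal M$. Put*
$$\sigma^2=\frac{\rho(|\xi|)}{n\tilde D(|\xi|)^2}.$$
*There is a random variable $Z$, equal to $I_\xi(\hat G/\hat F)-\log\lambda(\xi)$ on $\Omega_n$, such that, conditionally on the pilot sample,*
$$\mathbf E|Z|^4\le C\sigma^4,\qquad \mathbf Ee^{4|Z|}\le C.$$

PROOF. Let $\delta=1/(\sqrt n\,\tilde D(|\xi|))$. The definition of $\mathcal M$ gives $\delta\le\sigma\le1/(4\kappa)$. All pointwise bounds below are uniform on the circles used by $I_\xi$. On these circles $|\tilde F|\ge\tilde D(|\xi|)\ge4\tau$. Hence
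$$|F|\ge3\tau,\qquad |F|^{-1}\le\tfrac43\sqrt n\,\delta .$$

Let $Q_k=G_k/F_k$, and work on $\Omega_{k-1}$. Since $|F_k-F_{k-1}|\le C/n\le\tau$, both $|F_{k-1}|$ and $|F_k|$ are at least $|F|/3$. Since $|G|\le\Lambda|F|$, we have $|Q_{k-1}|\le C$. Direct computation gives
$$Q_k-Q_{k-1}=\frac{\eta_k}{nF_k},\qquad \eta_k=\Gamma_k-G-Q_{k-1}(A_k-F),$$
and
$$\frac1{F_k}=\frac1{F_{k-1}}-\frac{A_k-F}{nF_{k-1}^2}+\frac{(A_k-F)^2}{n^2F_{k-1}^2F_k}.$$

Write $\mathbf E_{k-1}$ for expectation given the pilot sample and the first $k-1$ observations. Then $|\eta_k|\le C$ and $\mathbf E_{k-1}\eta_k=0$. The indicators in $\Gamma_k$ have disjoint supports, so $\Gamma_kA_k=S_kA_k^2$. Hence
$$\eta_k(A_k-F)=(S_k-Q_{k-1})A_k^2+O(|F|).$$
It follows that

$$Q_k-Q_{k-1}=\frac{\eta_k}{nF_{k-1}}-\frac{(S_k-Q_{k-1})A_k^2}{n^2F_{k-1}^2}+O\Big(\frac1{n^2|F|}+\frac1{n^3|F|^3}\Big). \tag{6}$$

We apply $I_\xi$ to the three terms of (6).

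The first term gives the conditionally centred version of $I_\xi\big((\Gamma_k-Q_{k-1}A_k)/(nF_{k-1})\big)$. The random factors $Y_k$, $S_k$ and $\mathbf 1_{B_2}(W_k)/p(W_k)$ are bounded and do not depend on $z$. The density $p$ is bounded on $B_2$, and $\Psi(z)=\int_{B_2}e^{-iz\cdot w}dw$. So Lemma 3.2(ii) with $j=1$, applied coordinatewise, bounds the conditional second moment by $C\rho(|\xi|)\delta^2/n=C\sigma^2/n$.

For the second term, Lemma 3.2(ii) with $j=2$ bounds the conditional $L^2$ norm by $C\sqrt{\rho(|\xi|)}\,\delta^2/n\le C\sigma/n$.

The third term is $O(\delta n^{-3/2})$ pointwise, and $\int|\theta_\xi|\le C\sqrt n$. So it contributes at most $C\sigma/n$.

Finally, $|Q_k-Q_{k-1}|\le C\delta/\sqrt n$. The variables $d_k=\mathbf 1_{\Omega_{k-1}}I_\xi(Q_k-Q_{k-1})$ therefore satisfy
$$|d_k|\le C\sigma,\qquad |\mathbf E_{k-1}d_k|\le C\sigma/n,\qquad \mathbf E_{k-1}|d_k|^2\le C\sigma^2/n .$$

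Put $Z=\sum_{k\le n}d_k$. On $\Omega_n$ the sum telescopes, and $I_\xi(Q_0)=\log\lambda(\xi)$ by Lemma 3.2(i). For each fixed real $b$, the inequality $e^x\le1+x+Cx^2$ on bounded intervals gives
$$\mathbf E_{k-1}\exp(b\operatorname{Re}d_k/\sigma)\le1+C_b/n ,$$
and the same holds for the imaginary part. Iterating, we get $\mathbf E\exp(b|Z|/\sigma)\le C_b'$ for every $b>0$. Both claims follow, because $\sigma$ is bounded. ∎

Call a pair $(\varphi,\lambda)$ admissible if it satisfies IP, the regularity condition, and the conditions on $\varphi$ and $V$ in (3).

**Lemma 3.5.** *If two admissible pairs satisfy $\|F-F^\circ\|+\|G-G^\circ\|\le\Delta\le1/2$, then*
$$\|\varphi-\varphi^\circ\|\le C\big(\log(1/\Delta)\big)^{-s}.$$

PROOF. We may assume that $\Delta$ is small. Let $H_j=\lambda^\circ\partial_j\lambda-\lambda\partial_j\lambda^\circ$. By (4),
$$FH_j=\lambda\lambda^\circ(G_j-G_j^\circ)+\lambda\,\partial_j\lambda^\circ\,(F^\circ-F),$$
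where the subscript $j$ now denotes a coordinate. Hence $\|FH_j\|\le\Delta$. This product is the transform of a function supported in $B_4$, so $|FH_j(z)|\le C\Delta e^{4|\operatorname{Im}z|}$. Each factor is bounded by $C_2e^{2|\operatorname{Im}z|}$.

Let $J\ge1$ and $x\in B_J$. Let $H$ be either factor, assumed not identically zero. The function $\log|H|-\log C_2-4J$ is subharmonic and nonpositive on the ball of $\mathbb C^d$ with centre $x$ and radius $2J$. That ball contains the ball with centre $0$ and radius $J$. So the value at $x$ is at most $4^{-d}$ times the mean over the smaller ball. Add this inequality for $F$ at $x$ and for $H_j$ at $x'\in B_J$. We obtain
$$\sup_{B_J}|F|\cdot\sup_{B_J}|H_j|\le e^{CJ}\Delta^{4\beta},\qquad \beta=4^{-d-1}.$$
This is trivial if a factor vanishes identically. Choose $J=c\log(1/\Delta)$ so that the right side equals $\Delta^{2\beta}$. There are two cases.

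If $\sup_{B_J}|F|\le\Delta^\beta$, then by IP both $\Phi$ and $\Phi^\circ$ have $L^2(B_J)$ norm at most $CJ^{t+d/2}\Delta^\beta$.

Otherwise $\sup_{B_J}|H_j|\le\Delta^\beta$ for every $j$. Since $\partial_j(\lambda/\lambda^\circ)=H_j/(\lambda^\circ)^2$ and $\lambda(0)=\lambda^\circ(0)$, we get $|\lambda/\lambda^\circ-1|\le CJ^{2t+1}\Delta^\beta$ on $B_J$. We then use
$$\Phi^\circ-\Phi=(F^\circ-F)/\lambda^\circ+\Phi\,(\lambda/\lambda^\circ-1).$$

In both cases, regularity gives $\|\varphi-\varphi^\circ\|\le CJ^C\Delta^\beta+CJ^{-s}$. The last term dominates. ∎

**Lemma 3.6.** *To each admissible pair with $\mathbf EV=0$ one can attach a model satisfying (2) and (3), in such a way that the laws of one observation satisfy*
$$\mathrm{KL}(P,P^\circ)\le C\big(\|F-F^\circ\|^2+\|G-G^\circ\|^2\big).$$

PROOF. Let $\mathbf e_j$ be the coordinate vectors. Given $(W,V)$, draw independently $Y=\pm2$ with mean $\varphi(W+V)$, and $X-W=\pm2d\,\mathbf e_j$ with probabilities $(1\pm V_j/2)/(2d)$. Then $\mathbf E(U|W,V)=0$ and $\mathbf E(\varepsilon|W,V,U)=0$. For signs $y,y'$,
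$$P(Y=2y,\ X-W=2dy'\mathbf e_j\mid W=w)=\frac1{4d}\Big(1+\frac{y\,r_0(w)}2+\frac{yy'\,r_{1,j}(w)}4\Big)\ge\frac1{16d}.$$
Bound the Kullback–Leibler divergence by the chi-square divergence, and apply Plancherel's theorem. ∎

## 4 Proofs

**Proof of Theorem 2.1.** For bounded $n$ the claim follows from $|\Phi^\star|\le|B_1|\mathbf 1_{B_{\sqrt n}}$. So let $n$ be large. Fix $\xi$ with $|\xi|\le\sqrt n$, and put
$$m(\xi)=\frac{\log n}{n|F(\xi)|^2}+\frac{L(|\xi|)}{nD(|\xi|)^2}\in(0,\infty].$$
Condition on a pilot sample in $\tilde\Omega$. Then $|\tilde F(\xi)-F(\xi)|\le\tau$ and $|\tilde D(|\xi|)-D(|\xi|)|\le\tau$.

If $\xi\notin\mathcal M$, then $|F(\xi)|<5\tau$ or $D(|\xi|)<5\kappa\sqrt{L(|\xi|)/n}$. Thus $m(\xi)\ge c$, and the squared error is $|\Phi(\xi)|^2$.

If $\xi\in\mathcal M$, then $|F(\xi)|\ge3\tau$ and $\frac34\tilde D\le D\le\frac54\tilde D$ at $|\xi|$. Thus $m(\xi)\le C$ and $\sigma^2\le Cm(\xi)$. On $\Omega_n$,
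$$|\Phi^\star(\xi)-\Phi(\xi)|\le|\Phi(\xi)|\,|e^{-Z}-1|+\frac{|\hat F(\xi)-F(\xi)|}{|\lambda(\xi)|}\,e^{|Z|}.$$
We have $|e^{-Z}-1|\le|Z|e^{|Z|}$ and $\mathbf E|\hat F(\xi)-F(\xi)|^4\le Cn^{-2}$. By Lemma 3.4 and the Cauchy–Schwarz inequality, the right side has second moment at most
$$C|\Phi(\xi)|^2\Big(\sigma^2+\frac1{n|F(\xi)|^2}\Big)\le C|\Phi(\xi)|^2m(\xi).$$

Outside $\Omega_n\cap\tilde\Omega$ the error is bounded by $2|B_1|$. Combining the two cases with Lemma 3.3 gives
$$\mathbf E|\Phi^\star(\xi)-\Phi(\xi)|^2\le C|\Phi(\xi)|^2\min\{1,m(\xi)\}+Cn^{-d-1}.$$
Integrate over $|\xi|\le\sqrt n$, bounding the minimum by $m(\xi)$ for $|\xi|\le J$ and by $1$ otherwise. Adding $\int_{|\xi|>\sqrt n}|\Phi|^2$ gives the theorem. ∎

**Building blocks for the lower bounds.** We use Le Cam's inequality [18, Theorem 2.2]. If two models have $\mathrm{KL}\le C/n$ per observation, the minimax risk is at least $c\|\varphi_0-\varphi_1\|^2$.

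Fix an even smooth function $\chi$, positive in the interior of $B_{1/4}$ and zero elsewhere, such that
$$\chi(0)=1,\qquad 0\le\mathcal F\chi(u)\le Ce^{-|u|^{1/2}}.$$
The normalized self-convolution of an even Gevrey bump has these properties.

For $\alpha>0$ let $k_\alpha$ be the Bessel kernel, with $\mathcal Fk_\alpha=\langle\xi\rangle^{-\alpha}$. It is positive, integrable and radially decreasing. Near the origin it is of order $|x|^{\alpha-d}$, $\log(1/|x|)$ or $1$, according as $\alpha<d$, $\alpha=d$ or $\alpha>d$ [17, Chapter V]. Put $b_\alpha=\chi k_\alpha$. Its transform is the convolution of $\langle\cdot\rangle^{-\alpha}$ with the rapidly decreasing probability density $(2\pi)^{-d}\mathcal F\chi$. Hence $\mathcal Fb_\alpha\asymp\langle\xi\rangle^{-\alpha}$.

Let $h_0=\chi(\cdot/3)$. Our reference density for $V$ is
$$f_0=c_0(b_t+h_0),$$
where $c_0$ normalizes the integral. It is even and supported in $B_{3/4}$. Its transform $\lambda_0$ satisfies $\lambda_0\asymp\langle\xi\rangle^{-t}$, and $f_0\ge ck_t$ on $B_{1/2}$. Below, $c_*$ and $\gamma$ are small fixed constants.

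**Proof of Theorem 2.2.**

*Upper bound.* Restrict $(\hat F,\hat G)$ to the ball of radius $J=n^{1/(2d)}$. Since $|F|,|G|\le|\Phi|$, its mean squared $L^2$ distance to $(F,G)$ is at most $C(J^d/n+J^{-2s})\le Cn^{-c}$.

Take a countable family of admissible pairs whose transforms $(F^\circ,G^\circ)$ are dense among those of all admissible pairs. Choose the first member that minimizes the distance to the estimate, up to $1/n$. By Markov's inequality, $\|F-F^\circ\|+\|G-G^\circ\|\le Cn^{-c/4}$ outside an event of probability $Cn^{-c/2}$. Apply Lemma 3.5, and use $\|\varphi-\varphi^\circ\|\le C$ on the exceptional event.

*Lower bound.* Let $N=\lceil\log_2n\rceil$ and $J=16N$. Let $\nu$ be the law of $\mathbf e_1$ times the mean of $N$ independent uniform variables on $[-1/4,1/4]$. Its transform is
$$\beta(\xi)=\Big(\frac{\sin(\xi_1/4N)}{\xi_1/4N}\Big)^N .$$
Both $|\beta|$ and $|\nabla\beta|$ are at most $1$ everywhere, and at most $2^{-N}$ where $|\xi_1|\ge8N$. The multiplier $m=(2+\beta)/3$ takes values in $[1/3,1]$. It is the transform of an even probability measure on $B_{1/4}$.

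Let $\varphi_*=c_*J^{-s}\cos(Jx_1)\,(\chi*\nu)$. Then
$$\Phi_*(\xi)=\tfrac12c_*J^{-s}\sum_\pm(\beta\,\mathcal F\chi)(\xi\pm J\mathbf e_1),$$
and $\int\langle\xi\rangle^{2s}|\Phi_*|^2\le Cc_*^2$. So the two pairs with transforms
$$(\Phi_*m,\ \lambda_0)\qquad\text{and}\qquad(\Phi_*,\ \lambda_0m)$$
are admissible and lie in the Sobolev ball.

They have the same $F$, and their functions $G$ differ by $\Phi_*\lambda_0\nabla m$. On $\{|\xi_1|\le8N\}$ the $L^2$ norm of $\Phi_*$ is at most $C2^{-N}$. Elsewhere $|\nabla m|\le2^{-N}$. So Lemma 3.6 gives $\mathrm{KL}\le C4^{-N}\le C/n$.

On the unit ball around $J\mathbf e_1$, for large $n$, we have $\Phi_*\ge cJ^{-s}$ and $1-m\ge1/4$. The two regression functions are thus at distance at least $cJ^{-s}$, and Le Cam's inequality concludes. ∎

**Proof of Theorem 2.3.**

*Part (i).* Lemma 3.1 and the gap condition give $D(J)\ge c\langle J\rangle^{-q-t}$. Summing the regularity condition over dyadic annuli gives, for $J\ge1$,
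$$\int_{|\xi|\le J}|\Phi|^2\langle\xi\rangle^{2q+2t}\le CJ^{2q+2t-2s}.$$
Since $d\le2q-2s$, it follows that
$$R(J)+\frac1n\le CJ^{-2s}\Big(1+\frac{L(J)J^{2q+2t}}n\Big).$$
Take $J^{2q+2t+1}=n$ if $d=1$, and $J^{2q+2t}=n/\log n$ if $d\ge2$. In both cases $J\le\sqrt n$ and the bracket is bounded. Theorem 2.1 gives (i).

*Part (ii).* We build a multiplier that is nearly $0$ at low frequencies, nearly $1$ around $\pm J\mathbf e_1$, and has small Dirichlet energy. We then move it from $\Phi$ to $\lambda$. Call a quantity negligible if it is $O(J^{-A})$ for every $A$.

*Step 1: the multiplier.* Let $J$ be large and $\ell=(\log J)^3$. Define a set of radii $\mathcal I$ as follows:

- for $d=1$, $\mathcal I=\{J/8\}$;
- for $d=2$, $\mathcal I=\{2^k\ell: k\ge0,\ 2^k\ell\le J/8\}$;
- for $d\ge3$, $\mathcal I=\{\ell\}$.

Let $h$ be smooth and even, with $\mathbf 1_{B_1}\le h\le\mathbf 1_{B_2}$. Put
$$\omega_0(\xi)=\frac1{|\mathcal I|}\sum_{r\in\mathcal I}\sum_\pm h\Big(\frac{\xi\pm J\mathbf e_1}r\Big).$$
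The gradients of the summands have essentially disjoint supports. Hence $\|\nabla\omega_0\|^2\le CE_J$, where
$$E_J=J^{-1}\ \ (d=1),\qquad E_J=(\log J)^{-1}\ \ (d=2),\qquad E_J=\ell^{d-2}\ \ (d\ge3).$$

Let $\mu=\chi\,\mathcal F^{-1}\omega_0$, which is even and supported in $B_{1/4}$, and let $\omega=\mathcal F\mu-\mathcal F\mu(0)$. The function $\mathcal F\mu$ is the convolution of $\omega_0$ with the probability density $(2\pi)^{-d}\mathcal F\chi$. The tails of this density beyond $\ell/2$ are negligible. Therefore:

- $\omega(0)=0$, $|\omega|\le1$ and $\|\nabla\omega\|^2\le CE_J$;
- $\omega$ and $\nabla\omega$ are negligible on $B_{J/2}$;
- $\omega-1$ and $\nabla\omega$ are negligible on the set $\mathcal A$ formed by the two balls of radius $\ell/2$ around $\pm J\mathbf e_1$.

*Step 2: the two pairs.* Let
$$\varphi_*=c_*\big(b_q+2J^{-s}\chi\cos(Jx_1)\big),\qquad f_1=f_0+\gamma c_0\big(b_t*\mu-\mathcal F\mu(0)\,b_t\big).$$
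The transform of $f_1$ is $\lambda_1=\lambda_0+\gamma c_0\,\omega\,\mathcal Fb_t$. We compare the pairs
$$\big(\Phi_*(1+\gamma\omega),\ \lambda_0\big)\qquad\text{and}\qquad(\Phi_*,\ \lambda_1).$$

Both regression functions are real and supported in $B_{1/2}$. They are bounded by one because $q>d$ and $c_*$ is small. They satisfy the regularity condition because $q\ge s+d/2$. They have no spectral gap, because $\mathcal F\chi\ge0$ gives $\Phi_*\ge c\langle\xi\rangle^{-q}$. Also $\lambda_1(0)=1$ and $|\lambda_1-\lambda_0|\le\gamma\lambda_0$, so IP holds.

It remains to check that $f_1\ge0$. The function $|\mu|$ is bounded by an average of $L^1$-normalized dilates of one integrable, radially decreasing function. Hence $|b_t*\mu|\le Ck_t^{\max}$, where $k_t^{\max}$ is the Hardy–Littlewood maximal function of $k_t$ [17, Chapter III, §2.2]. By radial monotonicity and the behaviour of $k_t$ at the origin, for $x\in B_{1/2}$,
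$$k_t^{\max}(x)\le C|x|^{-d}\int_{B_{|x|/2}}k_t\le Ck_t(x)\le Cf_0(x).$$
Since $f_1-f_0$ vanishes outside $B_{1/2}$, we get $f_1\ge0$ for small $\gamma$.

*Step 3: distances.* By (4), the differences between the first and the second pair are
$$\delta F=\gamma c_0\,\Phi_*\,\omega\,\mathcal Fh_0,\qquad \delta G=\gamma c_0\,\Phi_*\big(\omega\,\nabla\mathcal Fh_0-\mathcal Fb_t\,\nabla\omega\big).$$
The terms containing $h_0$ have negligible norm. Indeed $\|\Phi_*\|\le C$, the function $\omega$ is negligible on $B_{J/2}$, and $\mathcal Fh_0$ and its gradient are negligible outside $B_{J/2}$.

The remaining term has negligible norm on $B_{J/2}\cup\mathcal A$. Outside this set, $\Phi_*\mathcal Fb_t\le CJ^{-q-t}$. Lemma 3.6 therefore gives
$$\mathrm{KL}\le CJ^{-2q-2t}E_J .$$
On the other hand, $\|\gamma\omega\Phi_*\|^2\ge cJ^{-2s}$, as one sees by integrating over $\mathcal A$. Choose $J$ with $nJ^{-2q-2t}E_J\asymp1$. Le Cam's inequality gives the lower bound $cJ^{-2s}$, which is the stated rate in each of the three cases. ∎

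**Proof of Proposition 2.4.** The estimator with transform $\mathbf 1_{B_J}\hat F/\lambda$ has risk at most $C(J^{2t+d}/n+J^{-2s})$. Taking $J^{2s+2t+d}=n$ gives the upper bound.

For the lower bound, keep this $J$, give $V$ the density $f_0$, and put $q_0=s+d/2>d$. Choose a cube of side $l$, centred at the origin and contained in $B_{1/8}$. Let $\mathcal N=(2\pi/l)\mathbb Z^d\cap[J,2J]^d$. For signs $(\epsilon_k)_{k\in\mathcal N}$ set
$$\varphi_\epsilon=c_*\Big(b_{q_0}+\gamma J^{-q_0}\chi(x)\sum_{k\in\mathcal N}\epsilon_k\cos(k\cdot x)\Big).$$
By the decay of $\mathcal F\chi$, the second term in the bracket has transform bounded by $C\gamma\langle\xi\rangle^{-q_0}$. For small $\gamma$ we get $\Phi_\epsilon\asymp\langle\xi\rangle^{-q_0}$, so all these functions belong to the class.

The cosines are orthogonal on the cube, where $\chi\ge c$. Hence $\|\varphi_\epsilon-\varphi_{\epsilon'}\|^2$ is at least $cJ^{-2q_0}$ times the Hamming distance between $\epsilon$ and $\epsilon'$. By Lemmas 3.1 and 3.6, changing one sign gives $\mathrm{KL}\le CJ^{-2q_0-2t}=C/n$. Assouad's lemma [18, Theorem 2.12] bounds the risk below by $c|\mathcal N|J^{-2q_0}\asymp J^{-2s}$. ∎
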